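# An exact detectability limit for trained minimal graph neural networks with noisy biases

Claude

*Autonomous unpublished manuscript*

## Abstract

The weakest group structure that training can make a minimal graph neural network (GNN) detect is determined. The network has fixed width $D$, uninformative inputs, a linear readout, and no skip connections or normalization layers. Its biases carry random errors of small fixed relative size. Consider the hard tanh activation and mean aggregation on the assortative, symmetric two-group stochastic block model with $N$ vertices and average degree at least $\log^6N$. The detectability limit is then exactly $\epsilon^*=1-1/D$, where $\epsilon$ is the ratio of the between-group to the within-group edge probability. For weaker structure, every network fails, whatever its depth and however large its weights. For stronger structure, an explicit network of logarithmic depth beats chance. For tanh, the limit for separating the group averages at some layer is located up to a polylogarithmic factor.

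## 1 Introduction

Kawamoto, Tsubaki and Obuchi [1] asked whether the performance of a GNN in graph partitioning comes from its architecture or from its training. They gave a mean-field estimate of the detectability limit of a wide untrained network, and found numerically that backpropagation hardly moves it. An experiment, however, only reports on the weights that one optimizer finds. How far could the limit be moved by the best possible weights? Can depth compensate for a small width?

We answer these questions for networks that must tolerate small random errors in their biases. The exact answer is obtained for the hard tanh activation, mean aggregation and a linear readout, at fixed width $D$ and average degree $c\ge\log^6N$. It is

$$
\epsilon^*=\frac{(2D-1)-1}{(2D-1)+1}=1-\frac1D. \tag{1}
$$

This is the formula for the information-theoretic limit, $(\sqrt c-1)/(\sqrt c+1)$, with $\sqrt c$ replaced by $2D-1$. The number $2D-1$ counts the segments into which one layer can fold a line. Neither extra edges nor extra layers improve Eq. (1).

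The main part of the result is the impossibility statement, which places no bound on the weights. It extends to tanh with a polylogarithmic loss. It also extends to the unnormalized adjacency matrix used in [1], at depths $o(\sqrt c/\log c)$.

We first specify the network and compare the setting with earlier analyses. The results are stated in Sections 3 and 4, and complete proofs are given in the appendices.

## 2 Graph neural network and its relationship to earlier analyses

The state $X^t\in\mathbb R^{N\times D}$ has one row $x_i^t$ for each vertex, and obeys

$$
X^{t+1}=\bigl(M\phi(X^t)+\mathbf 1\xi^t\bigr)W^t+\mathbf 1b^t,\qquad 0\le t<T. \tag{2}
$$

The entries of $X^0$ are independent and uniform on $[-1,1]$. The activation $\phi$ is either tanh or the hard tanh $\max(-1,\min(1,x))$. The weights $W^t$ are $D\times D$ matrices, and the biases $b^t$ are row vectors shared by all vertices.

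Let $A$ be the adjacency matrix and $\mathcal D$ the diagonal matrix of degrees. Our main choice of $M$ is the mean aggregation $\mathcal D^{-1}A$. We also consider $\mathcal D^{-1/2}A\mathcal D^{-1/2}$ and $A/c$. The last is the choice of [1], up to a rescaling of the weights.

The row vectors $\xi^t$, called *offsets*, are the only addition to the model of [1]. Their entries are independent of each other, of the graph and of $X^0$. They have density $\eta^{-1}p(\cdot/\eta)$, where $p$ is a fixed $C^2$ density supported in $[-1,1]$ and $0<\eta\le1/2$. Thus $b^t$ is replaced by $b^t+\xi^tW^t$, an error of relative size $\eta$ compared with the range of the sum to which the bias is added. All vertices receive the same offset, so it does not mask any difference between them.

The planted labels are $\sigma\in\{\pm1\}^N$, with $\sum_i\sigma_i=0$. We write $\langle f\rangle=N^{-1}\sum_if_i$ and $\|f\|_q=\langle|f|^q\rangle^{1/q}$. A *linear readout* is $\hat\sigma_i=\operatorname{sign}(x_i^Tw^{\rm out}+b^{\rm out})$, where $x_i^T$ is the state at the last layer. Performance is measured by

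$$
\text{overlap}=\tfrac12+\tfrac12|\langle\sigma\hat\sigma\rangle|,
\qquad
g^t=\max_\mu\Bigl|\frac1N\sum_i\sigma_i\,\phi(x^t_{i\mu})\Bigr| .
$$

The *group gap* $g^t$ plays the role of the covariance gap of [1]. It is defined through $\phi(X^t)$ because arbitrary weights can rescale $X^t$ at will.

The loss of differences between vertices in deep GNNs is known as oversmoothing. Table 1 lists the closest analyses. The earlier oversmoothing theorems that we know assume small weights, random weights or a linear network, or they constrain the Jacobians of the layers. Perturbing a GNN to model finite precision has a precedent in [3], where the perturbation is applied to the output.

**Table 1.** Analyses of deep GNNs without skip connections.

| Work | Weights | Conclusion |
|---|---|---|
| Kawamoto et al. [1] | Gaussian, large width | Mean-field estimate of the detectability limit |
| Oono and Suzuki [2] | Norm below the inverse second eigenvalue | Exponential oversmoothing |
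| Magner et al. [3] | Bounded product and sum of norms | Limits on distinguishing graphons with equal degree profiles |
| Epping et al. [4] | Gaussian, infinite width | Large weight variance avoids oversmoothing |
| Chen et al. [5] | Independent random matrices | Oversmoothing rates, compared with residual networks |
| This paper | Arbitrary, with offsets | A limit set by the width |

Several ideas are borrowed. Comparing the second eigenvalue with the instability of the synchronized trajectory is the classical criterion for synchronization of chaos [6, 7]. Counting linear pieces and building sawtooth maps are standard in the theory of expressivity [8, 9], and they were related to topological entropy in [10]. Our treatment of tanh uses Yomdin's idea of repeated subdivision and polynomial approximation [11].

A linear stability criterion does not suffice here, because a layer with unbounded weights is not approximately linear at any prescribed scale. The new step is a nonlinear contraction estimate that is uniform over all weights.

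## 3 Detectability limit under arbitrary training

### 3.1 Stochastic block model and its detectability limit

In the symmetric stochastic block model (SBM), each pair $i\ne j$ is joined independently with probability

$$
\frac cN(1+\lambda\sigma_i\sigma_j)\le1,\qquad \lambda=\frac{1-\epsilon}{1+\epsilon}\in(-1,1).
$$

At constant $c$, detection is possible exactly when $|\lambda|>1/\sqrt c$ [12, 13]. When $\lambda\neq0$ is fixed and $c\gg\log N$, the spectral method recovers almost all labels [14].

Only one property of the graph is needed. Write

$$
M=\bar M+R,\qquad \bar M=\frac{\mathbf 1\mathbf 1^\top+\lambda\sigma\sigma^\top}{N}.
$$

For $0<\kappa\le1$, we call $M$ a *$(\lambda,\kappa)$-block matrix* if $R$ has spectral norm at most $\kappa$, and all its absolute row and column sums are at most $4$.

Theorem 5.2 of [14] states that if the edges are independent, with probabilities at most $d/N$ for some $d\ge\log N$, then $\|A-\mathbb EA\|=O(\sqrt d)$ with probability $1-O(1/N)$. For $c\gg\log N$, the Chernoff bound also shows that all degrees are $c(1+O(\sqrt{\log N/c}))$ with probability $1-o(1)$. Hence all three choices of $M$ are block matrices with probability $1-o(1)$, with

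$$
\kappa=O\bigl(\sqrt{\log N/c}\bigr),\qquad\text{and}\qquad \kappa=O(c^{-1/2})\ \text{ for }M=A/c. \tag{3}
$$

### 3.2 A bound for all weights

Define the *folding number*

$$
n=\begin{cases}2D-1&\text{for the hard tanh},\\ C_0D\log^4(D/\eta)&\text{for tanh},\end{cases}
$$

where $C_0$ is a sufficiently large constant that depends only on $p$.

**Theorem 1.** *Let $M$ be a $(\lambda,\kappa)$-block matrix, and suppose that $n|\lambda|\le1-\gamma$ for some $\gamma\in(0,1)$. Let $T\geq1$. Let the weights, biases and linear readout be arbitrary functions of $M$, $\sigma$ and $X^0$. Then the network (2) satisfies*

$$
\mathbb E\max_{t\le T}g^t+\mathbb E\bigl[\mathrm{overlap}-\tfrac12\bigr]
\le \frac{CD^3}{\eta^5}\Bigl(N^{-1/2}+T_*\,\kappa\log\frac4\kappa\Bigr). \tag{4}
$$

*Here $T_*=1$ if $M\mathbf 1=\mathbf 1$, and $T_*=T$ otherwise. The constant $C$ depends only on $\gamma$ and $p$.*

The mechanism can be described informally. While all vertices have nearly the same state, the difference between the groups evolves like a perturbation of that common state, with an extra factor $\lambda$ at each layer. To amplify the difference, the network must therefore stretch perturbations by more than $1/|\lambda|$ per layer.

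Large weights can do this near selected points. On average over the offsets, however, stretching is measured by the length of the image of a line. That image lies in the cube $[-1,1]^D$, so it can keep growing only by folding. The growth is at most a factor $n$ per layer. Appendices A and B turn this into a proof.

For mean aggregation, Eq. (4) is uniform in the depth. For $M=A/c$ with $c\gg\log N$ and fixed $D,\eta,\gamma$, it vanishes when $T=o(\sqrt c/\log c)$.

The width may also grow. For mean aggregation with $c\ge\log^6N$ and fixed $\eta,\gamma$, the bound vanishes whenever $D\le c^{1/8}$. In that setting, detection at $|\lambda|=O(c^{-1/2})$ requires a width greater than $c^{1/8}$, for either activation.

## 4 Sawtooth networks

### 4.1 Attaining the limit

The folding number of the hard tanh is attained by a sawtooth with $2D-1$ linear pieces. Under its iteration, the common state of the vertices moves chaotically in a bounded interval while the group difference grows.

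**Theorem 2.** *Consider the SBM with $c\ge\log^6N$ and $M=\mathcal D^{-1}A$. Fix $D$ and $\lambda$, with $|\lambda|>1/(2D-1)$ for the hard tanh or $|\lambda|>1/D$ for tanh. Fix a sufficiently small $\eta>0$ and any $\alpha\in(0,1)$. There are a constant $g_0>0$, a depth $T=O(\log N)$, and parameters that do not depend on the graph, labels or inputs, with the following properties.*

*(a) With probability at least $1-\alpha-o(1)$, we have $\max_{t\le T}g^t\ge g_0$.*

*(b) For the hard tanh, the same holds for $g^T$ itself. Moreover, a linear readout has overlap $1-o(1)$ with probability bounded away from zero.*

The overlap is always at least $1/2$. Theorems 1 and 2 and Eq. (3) therefore give the following.

**Corollary 3.** *Consider the hard tanh network with mean aggregation and a linear readout, on the SBM with $c\ge\log^6N$. Fix $D$ and $\lambda$.*

- *If $|\lambda|<1/(2D-1)$, then for every fixed $\eta\in(0,1/2]$ the expected overlap tends to $1/2$, uniformly over all parameters and depths.*
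- *If $|\lambda|>1/(2D-1)$, then for every sufficiently small fixed $\eta>0$ some network has expected overlap bounded away from $1/2$.*

For $\lambda>0$, this is Eq. (1). For tanh, the critical value of $|\lambda|$ for a group gap at some layer lies between $1/(C_0D\log^4(D/\eta))$ and $1/D$, in the sense of Theorems 1 and 2(a).

### 4.2 The roles of the architecture and the offsets

The trained networks in [1] used batch normalization as an aid to optimization. Removing the leading mode is known to counter oversmoothing [15, 16]. Here, the centering step alone removes the limit (1). Let $P=I-\mathbf 1\mathbf 1^\top/N$.

**Proposition 4.** *Consider the SBM with $c\ge\log^6N$ and fixed $\lambda\ne0$. Take the hard tanh, $M=P\mathcal D^{-1}A$ and $\eta\le|\lambda|/8$. Then a network of width one and depth $O(\log N)$ has overlap tending to $1$ in probability.*

The offsets cannot simply be dropped from Theorem 1. Take $\eta=0$, $D=1$, the hard tanh, mean aggregation, unit weights, zero biases and $c\ge N^{2/3}$. Then $X^2=M^2h$ with $h=X^0$. The matrices $R\bar M$ and $\bar MR$ have Frobenius norm $O(\kappa)$, and $\|R^2\|\le\kappa^2=o(N^{-1/2})$. Hence, in the norm $\|\cdot\|_2$,

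$$
X^2=\langle h\rangle\mathbf 1+\lambda^2\langle\sigma h\rangle\sigma+o_{\mathbb P}(N^{-1/2}).
$$

By the central limit theorem, the sign of $X^2$ has overlap $1-o(1)$ with limiting probability $(2/\pi)\arctan\lambda^2$. This network depends on placing a threshold with precision $N^{-1/2}$.

## 5 Discussion

In the setting of Corollary 3, the question of architecture versus training has an exact answer. Training can bring a network of width $D$ to $\epsilon^*=1-1/D$ and no further, even if the training procedure sees the test graph and its labels. One centering operation allows width one to handle every fixed $\epsilon\ne1$.

The following cases are not settled.

- The experiments of [1] have $c\le10$ and $D=100$. They lie outside our regime, and our results neither confirm nor contradict the mean-field estimate there.
- The construction is proved only for mean aggregation. The critical case $|\lambda|=1/(2D-1)$ and the exact limit for tanh remain open.
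- Theorem 1 concerns the group gap and linear readouts. In exact arithmetic, k-means can exploit vanishing differences, because it centers the data and is insensitive to scale.

## References

[1] T. Kawamoto, M. Tsubaki and T. Obuchi. Mean-field theory of graph neural networks in graph partitioning. NeurIPS, 2018. arXiv:1810.11908.

[2] K. Oono and T. Suzuki. Graph neural networks exponentially lose expressive power for node classification. ICLR, 2020.

[3] A. Magner, M. Baranwal and A. O. Hero III. Fundamental limits of deep graph convolutional networks. arXiv:1910.12954.

[4] B. Epping, A. René, M. Helias and M. T. Schaub. Graph neural networks do not always oversmooth. NeurIPS, 2024.

[5] Z. Chen, Z. Lin, S. Chen, Y. Polyanskiy and P. Rigollet. Residual connections provably mitigate oversmoothing in graph neural networks. arXiv:2501.00762.

[6] H. Fujisaka and T. Yamada. Stability theory of synchronized motion in coupled-oscillator systems. Prog. Theor. Phys. 69, 1983.

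[7] L. M. Pecora and T. L. Carroll. Master stability functions for synchronized coupled systems. Phys. Rev. Lett. 80, 1998.

[8] G. Montúfar, R. Pascanu, K. Cho and Y. Bengio. On the number of linear regions of deep neural networks. NeurIPS, 2014.

[9] M. Telgarsky. Benefits of depth in neural networks. COLT, 2016.

[10] K. Bu, Y. Zhang and Q. Luo. Depth-width trade-offs for neural networks via topological entropy. arXiv:2010.07587.

[11] Y. Yomdin. Volume growth and entropy. Israel J. Math. 57, 1987.

[12] E. Mossel, J. Neeman and A. Sly. Reconstruction and estimation in the planted partition model. Probab. Theory Relat. Fields 162, 2015.

[13] L. Massoulié. Community detection thresholds and the weak Ramanujan property. STOC, 2014.

[14] J. Lei and A. Rinaldo. Consistency of spectral clustering in stochastic block models. Ann. Statist. 43, 2015.

[15] R. Wang, A. Baranwal and K. Fountoulakis. Analysis of corrected graph convolutions. NeurIPS, 2024.

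[16] Q. Chen, W. Li, M. Qin and J. Hou. A spectral theory of normalized corrected GNN propagation. arXiv:2606.23572.

## Appendix A. Average stretching by a deep network

In Appendices A and B, $|v|$ is the $\ell^1$ norm of a row vector $v\in\mathbb R^D$, and $Q=D/\eta\ge2$. Constants depend only on $p$ and, from Section A.3 onward, on $\gamma$. We condition on $X^0$, so that the parameters are fixed, and set them to zero for $t\ge T$. Define

$$
F_t(z)=\phi(zW^t+b^t),\qquad J_t(z)=W^t\operatorname{diag}\phi'(zW^t+b^t).
$$

For the hard tanh we take $\phi'=1_{(-1,1)}$. The chain rule then holds along any polygonal path, except at finitely many points.

### A.1 Averaging over an offset

**Lemma A.1.** *Fix $v\neq0$. Let $\omega\ge0$ be measurable on $\mathbb R^D$, with $\int_{\mathbb R}\omega(z+sv)\,ds\le\ell$ for all $z$. Then $\bar\omega(z)=\mathbb E\,\omega(z+\xi)$ satisfies*

$$
\bar\omega(z)\le C\ell|v|/\eta,\qquad |\bar\omega(z)-\bar\omega(z')|\le C\ell|v||z-z'|/\eta^2 .
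$$

*Proof.* A compactly supported $C^1$ function $q$ satisfies $|q(w)|\le\int|\partial_vq(w-sv)|\,ds$. By Fubini's theorem,

$$
\int|q|\,\omega\le\ell\int|\partial_vq|.
$$

The product density $p_\eta$ of $\xi$ satisfies $\int|\partial_vp_\eta|\le C|v|/\eta$ and $\int|\partial_u\partial_vp_\eta|\le C|u||v|/\eta^2$. Take first $q=p_\eta(\cdot-z)$, and then $q=p_\eta(\cdot-z)-p_\eta(\cdot-z')$. ∎

### A.2 Counting folds

The expected length of a tangent vector $v$ at $z$ after $k$ layers is defined by

$$
a_0^t(z,v)=|v|,\qquad a_k^t(z,v)=\mathbb E\,a_{k-1}^{t+1}\bigl(F_t(z+\xi),\,vJ_t(z+\xi)\bigr).
$$

Each $a_k^t(z,\cdot)$ is a seminorm. For a curve $\Gamma$, put $\operatorname{len}_k^t(\Gamma)=\int a_k^t(\Gamma,\Gamma')\,ds$. By the chain rule, this is the expected length of the image of $\Gamma$ after $k$ layers.

**Lemma A.2.** *For all parameters and all $k\ge1$,*

$$
a_k^t(z,v)\le Cn^k|v|/\eta,\qquad |a_k^t(z,v)-a_k^t(z',v)|\le Cn^k|v||z-z'|/\eta^2 .
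$$

*Proof.* Apply Lemma A.1 to $\omega(z)=a_{k-1}^{t+1}(F_t(z),vJ_t(z))$. It then suffices to prove that, for every line $\Gamma$,

$$
\operatorname{len}_{k-1}^{t+1}(F_t\circ\Gamma)\le2n^k. \tag{5}
$$

*Hard tanh.* Along a line, a layer has at most $2D$ breakpoints. It is constant before the first and after the last. It therefore maps a line, or a segment, to a path with at most $2D-1=n$ nonconstant affine pieces.

After $k-1$ layers there are at most $n^{k-1}$ pieces, whatever the offsets. Along each piece, every coordinate of the next layer is monotone with values in $[-1,1]$. The final length is thus at most $2Dn^{k-1}\le2n^k$.

*Tanh.* Let $r\geq1$ be an integer. Let $L_k$ be the supremum of $\operatorname{len}_{k-1}^{t+1}(F_t\circ\Gamma)$ over all $t$ and all polynomial curves $\Gamma$ of degree at most $r$ on compact intervals. Three facts are immediate.

- $L_1\le2rD$, since each coordinate has at most $r$ monotone pieces.
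- Lemma A.1 bounds $a_k^t$ and its Lipschitz constant in $z$, with $\ell=L_k$.
- Every such polynomial curve has $\operatorname{len}_k^t(\Gamma)\le L_k$, since its translates are polynomial.

Fix $\Gamma$ and put $G=F_t\circ\Gamma$. A coordinate of $G$ is $\tanh q$, with $q$ a polynomial of degree at most $r$. If $q$ is nonconstant, cut the parameter interval wherever $q'=0$ or $|q|=r$. This gives at most $3r$ intervals.

On an interval where $|q|\ge r$, the function $\tanh q$ is monotone and within $2e^{-2r}$ of a constant.

On an interval $I$ where $|q|\le r$, Markov's polynomial inequality gives $|q^{(j)}|\le r(2r^2/|I|)^j$. Hence, on a complex disc of radius $|I|/(8r^3)$ centered at a point of $I$,

$$
|\operatorname{Im}q|\le r(e^{1/(4r)}-1)\le\tfrac12<\tfrac\pi4 .
$$

Thus $\tanh q$ is analytic and bounded by $1$ on that disc. Divide $I$ into $16r^3$ equal parts. Rescale any subinterval of a part to $[-1,1]$. The function is then bounded by $1$ on the disc of radius $4$, so its $j$th Taylor coefficient is at most $4^{-j}$ in absolute value. Its Taylor polynomial of degree $r$ approximates it, together with its derivative, within $2^{-r}$ on $[-1,1]$.

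Take the common refinement over the $D$ coordinates. It has at most $48Dr^4$ intervals. On each of them there is a polynomial curve $\tilde G$ of degree at most $r$ such that

$$
\sup|G-\tilde G|\le2D2^{-r},\qquad\int|G'-\tilde G'|\le2D2^{-r},\qquad\int|G'|\le2D.
$$

On this interval, with the superscript $t+1$ omitted,

$$
\begin{aligned}
\operatorname{len}_k(G)&\le\operatorname{len}_k(\tilde G)+\int|a_k(G,G')-a_k(\tilde G,G')|+\int a_k(\tilde G,G'-\tilde G')\\
&\le L_k\,(1+CQ^22^{-r}).
\end{aligned}
$$

Choose $r=\lceil C'\log Q\rceil$ so that the last factor is at most $2$. Then $L_{k+1}\le96Dr^4L_k$. For large $C_0$ it follows that $L_k\le n^k$, which proves Eq. (5). ∎

### A.3 An adapted norm

Put $\rho=(1-\gamma/2)/n$ and

$$
\|v\|_{t,z}=\sum_{k\ge0}\rho^ka_k^t(z,v).
$$

Lemma A.2 and the recursion for $a_k^t$ give

$$
|v|\le\|v\|_{t,z}\le C|v|/\eta, \tag{6}
$$

$$
\|v\|_{t,z'}\le\bigl(1+C|z-z'|/\eta^2\bigr)\|v\|_{t,z}, \tag{7}
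$$

$$
\mathbb E\,\|vJ_t(z+\xi)\|_{t+1,F_t(z+\xi)}\le\rho^{-1}\|v\|_{t,z}. \tag{8}
$$

The hypothesis of Theorem 1 implies that $|\lambda|/\rho\le1-\gamma/2$.

## Appendix B. Proof of Theorem 1

### B.1 Fluctuations within the groups

We need a norm in which $R$ is small and a steep layer is Lipschitz on average. The Lorentz norm

$$
\|f\|_*=\int_0^\infty\langle1_{|f|>s}\rangle^{1/2}\,ds=\sum_{j=1}^Nf_j^*\,\frac{\sqrt j-\sqrt{j-1}}{\sqrt N}
$$

has both properties. Here $f^*$ is the decreasing rearrangement of $|f|$. The weights in the sum decrease, so the sum is a maximum over permutations of weighted $\ell^1$ norms. It is therefore a norm, monotone in $|f|$, and $\|f\|_1\le\|f\|_*\le\|f\|_\infty$. For a matrix, we add the norms of its columns. Put $\bar\kappa=\kappa\log(4/\kappa)$.

**Lemma B.1.** *For $Y,Z\in\mathbb R^{N\times D}$ and $z\in\mathbb R^D$, with $F_t$ applied to each row,*

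$$
\|RY\|_*\le8\bar\kappa\|Y\|_*, \tag{9}
$$

$$
\mathbb E\|F_t(Z+\mathbf 1\xi)-\mathbf 1F_t(z+\xi)\|_*\le CQ\|Z-\mathbf 1z\|_*. \tag{10}
$$

*Equation (10) also holds when $\phi$ is the sign function.*

*Proof.* Let a set $I$ contain a fraction $x$ of the vertices, and let $f=R1_I$. Then $\|f\|_\infty\le4$, $\|f\|_1\le4x$ and $\|f\|_2\le\kappa\sqrt x$. By Markov's inequality,

$$
\|f\|_*\le\int_0^{\kappa^2/4}\sqrt{4x/s}\,ds+\int_{\kappa^2/4}^4\frac{\kappa\sqrt x}{s}\,ds\le4\bar\kappa\sqrt x=4\bar\kappa\|1_I\|_*.
$$

A nonnegative vector $y$ satisfies $y=\int_0^\infty1_{y>s}\,ds$ and $\|y\|_*=\int_0^\infty\|1_{y>s}\|_*\,ds$. Splitting a general vector into its positive and negative parts proves Eq. (9).

For Eq. (10), take a nonzero column $w$ of $W^t$, with bias $b$, and let $\bar w=\max_\mu|w_\mu|$. The vector $u=(Z-\mathbf 1z)w$ satisfies $\|u\|_*\le\bar w\|Z-\mathbf 1z\|_*$. The scalar $\zeta=(z+\xi)w+b$ has density at most $C/(\eta\bar w)$. Since $\phi$ is nondecreasing,

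$$
|\phi(\zeta+u_i)-\phi(\zeta)|\le\int1\{|u_i|\ge|y-\zeta|\}\,d\phi(y),
$$

and the measure $d\phi$ has mass $2$. Taking the norm and then the expectation gives at most $C\|u\|_*/(\eta\bar w)$. Sum over the $D$ columns. ∎

Taking $Z=\mathbf 1z'$ in Eq. (10) gives

$$
\mathbb E|F_t(z'+\xi)-F_t(z+\xi)|\le CQ|z'-z|. \tag{11}
$$

### B.2 One layer

Let $H^t=\phi(X^t)$, with rows $h_i^t$, and define

$$
m^t=\langle h^t\rangle,\qquad\delta^t=\langle\sigma h^t\rangle,\qquad\beta^t=\|RH^t\|_*.
$$

Condition on the offsets before layer $t$. We omit the index $t$ and mark the next layer by a prime. Since $MH=\mathbf 1m+\lambda\sigma\delta+RH$,

$$
\|MH-\mathbf 1m\|_*\le|\delta|+\beta. \tag{12}
$$

Introduce

$$
f(s)=F_t(m+s\lambda\delta+\xi),\qquad U=\frac1N\sum_i|h_i'-f(\sigma_i)|,\qquad S=|f(1)-f(-1)|+U.
$$

By Eq. (11),

$$
\mathbb EU\le CQ\beta,\qquad\mathbb ES\le CQ(|\delta|+\beta). \tag{13}
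$$

The groups have equal size. Therefore $m'$ is within $U$ of $\frac12(f(1)+f(-1))$, and $\delta'$ is within $U$ of

$$
\frac{f(1)-f(-1)}2=\frac\lambda2\int_{-1}^1\delta J_t(m+s\lambda\delta+\xi)\,ds.
$$

In particular, $|\delta'|\le S$. Each coordinate of $f$ is monotone, so we also have $|m'-f(s)|\le S$ for $|s|\le1$.

Let $\tau=\tau_0\eta^2$, where $\tau_0$ is a small constant. On the event $S\le\tau$, Eqs. (6) and (7) give

$$
\|\delta'\|_{t+1,m'}\le(1+C\tau_0)\frac{|\lambda|}2\int_{-1}^1\|\delta J_t(m+s\lambda\delta+\xi)\|_{t+1,f(s)}\,ds+\frac{CU}\eta .
$$

Suppose that $|\delta|\le\tau$. Take the expectation of the right-hand side, using Eq. (8) at $z=m+s\lambda\delta$. Then use Eq. (7) to move the base point back to $m$. Choose $\tau_0$ so that $(1+C\tau_0)^2(1-\gamma/2)\le1-\gamma/4$. We obtain, for some constant $C_1\ge1$,

$$
\mathbb E\bigl[\|\delta'\|_{t+1,m'}1_{S\le\tau}\bigr]\le(1-\gamma/4)\|\delta\|_{t,m}+C_1Q\beta/\eta. \tag{14}
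$$

Next, write $RH'=R(H'-\mathbf 1f(0))+R\mathbf 1f(0)$. Equations (9), (10) and (12) give

$$
\mathbb E\beta'\le C\bar\kappa Q(|\delta|+\beta)+D\nu,\qquad\nu=\|R\mathbf 1\|_*. \tag{15}
$$

Here $\nu\le8\bar\kappa$, and $\nu=0$ if $M\mathbf 1=\mathbf 1$.

Set $\Lambda=2C_1Q/\eta$ and

$$
V^t=\|\delta^t\|_{t,m^t}+\Lambda\beta^t\ \ge\ |\delta^t|+\beta^t.
$$

We may assume that $C\Lambda\bar\kappa Q\le\gamma/8$, because otherwise Eq. (4) is trivial once its constant is large enough. Combining Eqs. (14) and (15) then yields

$$
\mathbb E[V'1_{S\le\tau}]\le(1-\gamma/8)V+\Lambda D\nu\qquad\text{whenever }|\delta|\le\tau. \tag{16}
$$

### B.3 Summation over the layers

Expectations now also include $X^0$. Let $\mathcal G_t$ be the event that $|\delta^0|\le\tau$ and $S^j\le\tau$ for all $j<t$. On this event, $|\delta^t|\le\tau$.

The entries of $H^0$ are independent, centered and bounded by $1$. Hence $\mathbb E|\delta^0|\le DN^{-1/2}$, and Eq. (9) gives $\beta^0\le8\bar\kappa D$. Summing Eq. (16), and using $\Lambda D=2C_1Q^2$, we obtain

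$$
\Sigma:=\sum_{t<T}\mathbb E[V^t1_{\mathcal G_t}]\le C(\mathbb EV^0+T\Lambda D\nu)\le CQ^2(N^{-1/2}+T_*\bar\kappa).
$$

By Eq. (13), $\sum_{t<T}\mathbb E[S^t1_{\mathcal G_t}]\le CQ\Sigma$. Markov's inequality gives

$$
\mathbb P(\mathcal G_T^c)\le\frac{DN^{-1/2}+CQ\Sigma}{\tau}\le\frac{CD^3}{\eta^5}(N^{-1/2}+T_*\bar\kappa).
$$

Since $g^t\le\min(1,|\delta^t|)$ and $|\delta^{t+1}|\le S^t$,

$$
\mathbb E\max_{t\le T}g^t\le\mathbb P(\mathcal G_T^c)+DN^{-1/2}+CQ\Sigma .
$$

Finally, $\hat\sigma_i$ is the sign of an affine function of $(MH^{T-1})_i+\xi^{T-1}$. Let $s_0$ be the sign of the same function at $m^{T-1}+\xi^{T-1}$. Since $\langle\sigma\rangle=0$, we have $|\langle\sigma\hat\sigma\rangle|\le\|\hat\sigma-s_0\mathbf 1\|_*$. Equation (10) for the sign function and Eq. (12) imply

$$
\mathbb E|\langle\sigma\hat\sigma\rangle|\le\mathbb P(\mathcal G_{T-1}^c)+CQ\Sigma .
$$

These bounds prove Eq. (4). ∎

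## Appendix C. Proofs of Theorem 2 and Proposition 4

Here $M=\mathcal D^{-1}A$. By Eq. (3), we may condition on a graph for which $M$ is a stochastic block matrix with $\kappa=O(\log^{-5/2}N)$. Constants may now depend on $D,\lambda,\eta$ and $p$. Vector error terms are measured in $\|\cdot\|_2$ unless stated otherwise. Define the cone

$$
\mathcal C=\{y:\ \|y\|_2\le2|\langle\sigma y\rangle|\}.
$$

The network first brings one channel, after centering, into this cone. It then amplifies the group difference.

### C.1 The initial layers

Let $h$ be the first column of $\phi(X^0)$. Put $T_0=\lceil\log N\rceil$ and

$$
B=PMP=\lambda\sigma\sigma^\top/N+PRP .
$$

Since $M\mathbf 1=\mathbf 1$, we have $PM^t=B^t$ for $t\ge1$. If $y\in\mathcal C$ and $d=\langle\sigma y\rangle$, then

$$
By=\lambda d\sigma+O(\kappa|d|), \tag{17}
$$

and the same holds for $B^\top$. Both matrices therefore preserve $\mathcal C$ for large $N$. As $\kappa T_0\to0$, iteration gives $(B^\top)^{T_0}\sigma=\lambda^{T_0}(\sigma+o(1))$. The entries of $h$ are independent and centered, so

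$$
Z_N:=\sqrt N\lambda^{-T_0}\langle\sigma B^{T_0}h\rangle=\sqrt N\langle\sigma h\rangle+o_{\mathbb P}(1).
$$

This converges to a nondegenerate Gaussian. Choose $K$ so that $K^{-1}\le|Z_N|\le K$ with probability at least $1-\alpha/2-o(1)$, and work on this event.

For any $y$, the component of $By$ orthogonal to $\sigma$ has norm at most $\kappa\|y\|_2$. Thus $By\notin\mathcal C$ implies $\|By\|_2\le2\kappa\|y\|_2$. If $B^{T_0-1}h$ were outside $\mathcal C$, all earlier iterates would be outside it too. We would then have

$$
\|B^{T_0}h\|_2\le2(2\kappa)^{T_0-1}=o(|\lambda|^{T_0}N^{-1/2}),
$$

which contradicts $|Z_N|\ge K^{-1}$. Hence Eq. (17) applies, and

$$
B^{T_0}h=Z_N\lambda^{T_0}N^{-1/2}(\sigma+o(1)). \tag{18}
$$

The first $T_0$ layers use only the first channel, with zero bias. The first weight is $\chi=(|\lambda|/4)^{T_0}/N$, and the others are $1/2$. Let $u^t$ be the activation of this channel. Let $r^t\mathbf 1$ be the activation obtained with the same offsets when $h=0$.

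All preactivations lie in $[-1/2,1/2]$, and $\|u^t-r^t\mathbf 1\|_\infty\le\chi$ for $t\geq1$. Expand each layer about the reference trajectory. It halves the previous remainder and adds at most $\chi^2$. Thus

$$
u^{T_0}=r^{T_0}\mathbf 1+\chi sM^{T_0}h+O(\chi^2)
$$

in the supremum norm, where $s\in[4^{-T_0},1]$ is a product of slopes. For the hard tanh, $s=2^{1-T_0}$ and there is no remainder. By Eq. (18),

$$
Pu^{T_0}=\chi sZ_N\lambda^{T_0}N^{-1/2}(\sigma+o(1)). \tag{19}
$$

This vector lies in $\mathcal C$, and its group difference is at least $N^{-C}$ in absolute value.

### C.2 The sawtooth

For the hard tanh, let $n=2D-1$ and choose $\theta\in(1/2,1)$ with $\theta n|\lambda|>1$. Define

$$
f(z)=\theta\Bigl[n\phi(z)-2\sum_{j=1}^{D-1}\phi\bigl(n(z+1)-(4j-1)\bigr)\Bigr].
$$

Then $f(-1)=-\theta$. On the $n$ equal subintervals of $[-1,1]$, the slope alternates between $\theta n$ and $-\theta n$. Hence $|f|\le\theta$. Let $\mathcal B$ be the set of breakpoints.

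For tanh, choose $\theta\in(1/2,1)$ and then $\omega>0$ such that $\theta(1+D\omega^2)<1$ and $\theta D(1-\omega^2)|\lambda|>1$. With $L=\log^{3/2}N$ and $z_j=-1+2j/D$, define

$$
f(z)=\theta\Bigl[\frac D\omega\tanh(\omega z)-\sum_{j=1}^{D-1}\tanh\bigl(L(z-z_j)\bigr)\Bigr].
$$

Let $\mathcal B$ consist of the points within $L^{-1}\log L$ of some $z_j$ with $1\le j<D$. On $[-1,1]\setminus\mathcal B$ we have $f'\ge\theta D(1-\omega^2)-o(1)$.

Within distance $1/D$ of such a $z_j$, the bracket equals $D(z-z_j)-\tanh(L(z-z_j))$ up to an error of at most $D\omega^2+o(1)$. This expression lies in $[-1,1]$. Within distance $1/D$ of $\pm1$, the bracket equals $Dz\mp(D-1)$ up to the same error, and this also lies in $[-1,1]$.

In both cases there are constants $\theta'\in(1/2,1)$ and $k>1/|\lambda|$ such that, for large $N$:

1. $|f|\le\theta'$ on $[-1,1]$.
2. On each component of $[-1,1]\setminus\mathcal B$, the function $f$ is monotone and $|f'|\ge k$.
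3. $\mathcal B$ is a union of at most $2D$ intervals of length $o(1/\log N)$.
4. The Lipschitz constant $L_f$ of $f$ satisfies $L_f\kappa\to0$.

Both functions use $D$ units, so $f(z)=\phi(z\mathbf w+\mathbf b)\mathbf a$ for row vectors $\mathbf w,\mathbf b$ and a column vector $\mathbf a$. The vector $\mathbf a$ does not depend on $N$. Set $W^{T_0}=\mathbf e_1\mathbf w$ and $W^t=\mathbf a\mathbf w$ for $t>T_0$, with bias $\mathbf b$ in all these layers. Put $u^t=\phi(X^t)\mathbf a$ for $t>T_0$. Then

$$
u^{t+1}=f(Mu^t+\zeta^t\mathbf 1)\qquad(t\ge T_0),
$$

where $\zeta^{T_0}=\xi^{T_0}\mathbf e_1$ and $\zeta^t=\xi^t\mathbf a$ afterwards. These scalars are independent and have bounded densities. For sufficiently small $\eta$, we have $|\zeta^t|<1-\theta'$. Since $M$ is stochastic, all arguments of $f$ then remain in $[-1,1]$.

### C.3 Growth of the group difference

Write $m^t=\langle u^t\rangle$ and $d^t=\langle\sigma u^t\rangle$, and suppose that $Pu^t\in\mathcal C$. Since $R\mathbf 1=0$,

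$$
Mu^t+\zeta^t\mathbf 1=(m^t+\zeta^t)\mathbf 1+\lambda d^t\sigma+O(\kappa|d^t|). \tag{20}
$$

Call step $t$ a *failure* if the interval with endpoints $m^t+\zeta^t\pm\lambda d^t$ meets $\mathcal B$. Given the past, this has probability at most $C|d^t|+o(1/\log N)$. In the absence of a failure,

$$
Pu^{t+1}=s_t\lambda d^t\sigma+O(L_f\kappa|d^t|),\qquad|s_t|\ge k, \tag{21}
$$

where $s_t$ is the mean slope of $f$ on that interval. The cone is therefore preserved, and $|d^t|$ grows by at least a fixed factor greater than one.

Fix $g>0$, and stop at the first failure or when $|d^t|>g$. By Eqs. (19) and (21), this takes $O(\log N)$ steps. By geometric growth, the sum of $|d^t|$ over the steps taken is at most $Cg$. The probability of stopping through a failure is thus at most $Cg+o(1)$. Choose $g$ so that this is at most $\alpha/2+o(1)$. Since $g^t\ge|d^t|/\sum_\mu|\mathbf a_\mu|$ for $t>T_0$, part (a) follows.

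For the hard tanh, $|s_t|=L_f=\theta n$. Since $\kappa\log N\to0$, Eqs. (19) and (21) show that, for $t=O(\log N)$ and before any failure,

$$
|d^t|=(1+o(1))|Z_N|\,q_t,\qquad q_t=\chi2^{1-T_0}|\lambda|^{T_0}N^{-1/2}(\theta n|\lambda|)^{t-T_0}.
$$

The numbers $q_t$ are deterministic. Let $T$ be the last index with $2Kq_T\le g$. With probability at least $1-\alpha-o(1)$, no failure occurs before $T$, and both $|d^{T-1}|$ and $|d^T|$ exceed a positive constant $g'$.

The first column of $X^T$ is the vector in Eq. (20) with $t=T-1$. Choose a threshold uniformly in $[-1,1]$. On the event just described, it falls within $|\lambda|g'/2$ of $m^{T-1}+\zeta^{T-1}$ with probability $|\lambda|g'/2$. When it does, Chebyshev's inequality shows that it separates the groups up to $O(\kappa^2N)$ vertices.

Average over the graph, the inputs and the offsets. Some deterministic threshold succeeds with at least the average probability. By symmetry of the vertices, it can be chosen independently of the labels. This proves part (b). ∎

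### C.4 The centered network

For Proposition 4, use the initial layers of Section C.1 with $PM$ in place of $M$. We have $\|PMu\|_\infty\le\max u-\min u$. This oscillation is at most $2\chi$ after the first layer and is then at least halved by each layer. The layers therefore remain linear. Since $(PM)^t=B^t$, Eq. (19) still holds. As $\alpha$ is arbitrary, with probability $1-o(1)$ we have $Pu^{T_0}\in\mathcal C$ and $|d^{T_0}|\ge N^{-C}$.

All later layers have weight $k=2/|\lambda|$ and zero bias, so $|k\xi^t|\le1/4$. If $Pu^t\in\mathcal C$, then

$$
X^{t+1}=k\xi^t\mathbf 1+k\lambda d^t\sigma+O(\kappa|d^t|). \tag{22}
$$

For $x\ge0$ and $|y|\le1/4$, the hard tanh satisfies $\phi(y+x)-\phi(y-x)\ge2\min(x,3/4)$. Hence

$$
Pu^{t+1}=\tilde d\sigma+O(\kappa|d^t|),\qquad|\tilde d|\ge\min(2|d^t|,3/4).
$$

Since $|d^t|\le1$, the cone is preserved and $|d^{t+1}|\ge\min(1.5|d^t|,0.7)$ for large $N$. After $O(\log N)$ layers, $|d^t|\ge0.7$ at every layer. The coefficient of $\sigma$ in Eq. (22) then has absolute value at least $1.4$, while the common term is at most $1/4$. Thus $\operatorname{sign}(X^{t+1})$ has overlap $1-O(\kappa^2)$. ∎
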